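# A Note on the Threshold for the Sigma Term in Gaussian Quadratic Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the sigma term is needed in the second-order condition for a Gaussian quadratic function minimized over the $p\times p$ positive semidefinite cone. The Hessian is $\tau I-W$, where $W$ is a Gaussian orthogonal ensemble with limiting spectrum $[-2,2]$. With probability tending to one as $p\to\infty$, the problem is unbounded for $\tau<\sqrt2$ and has a unique global solution for $\tau>\sqrt2$. At this solution, the condition without the sigma term fails for $\tau<\sqrt3$ and holds for $\tau>\sqrt3$. With the sigma term it holds for every $\tau>\sqrt2$. For objectives with the same gradient and Hessian at this solution and a fixed Lipschitz constant for the Hessian, the local SQP-type method converges quadratically on a ball whose radius is independent of $p$.

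## 1. Introduction

This note concerns the second-order condition under which SQP-type methods converge for the problem

$$\min f(x)\quad\text{s.t. }h(x)=0,\quad g(x)\in\mathcal S^p_+ .\tag{1.1}$$

The local analyses of Fares et al. (2002) [2] and Correa and Ramírez (2004) [3] require the Hessian of the Lagrangian to be positive on critical directions. Wang, Zhang, and Zhang (2008) [1] obtained quadratic convergence from nondegeneracy and the strong second-order sufficient condition (SSOSC) of Sun [4], which adds the nonnegative sigma term to that Hessian.

How much is gained? Examples such as that of Diehl et al. [5] show that the two conditions differ. The weaker one holds generically at local solutions [6], but genericity gives no bound on its modulus and says nothing about the stronger one. Recent analyses such as [7, 8] relax other hypotheses for a fixed problem. We know of no result on how often the sigma term is needed.

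We answer this question for a Gaussian instance of the tangential quadratic problem of the method:

$$\min\ q(X):=\tfrac12\langle X,(\tau I-W)X\rangle-\langle B,X\rangle\quad\text{s.t. }X\in\mathcal S^p_+ .\tag{1.2}$$

Here $W$ is a normalized Gaussian orthogonal ensemble (GOE) acting on $\mathcal S^p$, and $B$ is an independent isotropic Gaussian matrix. For fixed $\tau$, the following holds with probability tending to one. The last two columns refer to the global solution.

| Range | Problem (1.2) | With sigma term | Without sigma term |
|---|---|---|---|
| $\tau<\sqrt2$ | unbounded below | – | – |
| $\sqrt2<\tau<\sqrt3$ | nonconvex, solvable | holds | fails |
| $\sqrt3<\tau<2$ | nonconvex, solvable | holds | holds |
| $\tau>2$ | convex | holds | holds |

The smallest eigenvalue of the Hessian on the critical subspace tends to $\tau-\sqrt3$. Adding the sigma term raises it to at least $\tau-\sqrt2-o(1)$. We also treat products of semidefinite cones of fixed order $k$, where $\sqrt3$ is replaced by an explicit number that equals $\sqrt2$ only for $k=1$.

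Amelunxen and Bürgisser [9] found the rank distribution for random *linear* semidefinite programs. Our computation of the optimal value follows Montanari and Richard [10], who combined Gaussian comparison with approximate message passing and found the constant $\sqrt2$ for the orthant; see also [11] for other cones. The orthant version of (1.2) is the symmetric Lotka–Volterra model, studied by methods of physics in [12] and rigorously, in the convex range, in [13]. The idea of bounding a Hessian near a data-dependent point by Gaussian comparison is taken from Celentano [14]. The new ingredient is Proposition 3.3, which controls the Hessian together with the curvature of the cone, and hence has to locate the multiplier as well as the solution.

Section 2 collects facts about the metric projector, the optimality conditions, and Gaussian processes. Section 3 locates the solution, finds the thresholds, and derives the convergence rate.

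## 2. Preliminaries

Let $\mathcal E$ be the space of symmetric block-diagonal matrices of order $p=bk$, with $b$ blocks of order $k$. Let $K$ be its positive semidefinite cone and $N=\dim\mathcal E$. We study (1.2) on $K$ as $p\to\infty$ in two regimes:

- **Regime I:** $b=1$, so that $K=\mathcal S^p_+$.
- **Regime II:** $k$ is fixed, and the blocks are regarded as separate constraints.

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. A *standard vector* has law $\mathcal N(0,I/N)$ on $\mathcal E$. Throughout, $B,G,G'$ are standard vectors, and $W$ is a centered Gaussian self-adjoint operator on $\mathcal E$ with

$$\operatorname{Cov}(\operatorname{tr}WS,\operatorname{tr}WS')=\tfrac2N\operatorname{tr}SS'$$

for self-adjoint $S,S'$. These four objects are independent. We put $H=\tau I-W$.

Limits of random quantities are in probability, and "whp" means with probability tending to one. Standard vectors have norm tending to $1$, and the extreme eigenvalues of $W$ tend to $\pm2$ [18]. Constants $C$ do not depend on $p$.

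For $\tau>\sqrt2$, define $a\in(0,1)$ by $\tau=(a+a^{-1})/\sqrt2$, and set

$$\kappa=\frac1{\sqrt2\,a},\qquad\chi=\frac a{\sqrt2},\qquad\gamma=\frac1{\sqrt{1-a^2}},\qquad\rho=a\gamma .$$

Then

$$\tau=\kappa+\chi,\qquad\gamma^2=1+\rho^2,\qquad\kappa\rho=\frac\gamma{\sqrt2},\qquad\kappa\rho^2-\frac{\tau\rho^2}2=\frac\chi2 .\tag{2.1}$$

### 2.1. The metric projector

Write $Z=Z_+-Z_-$, where $Z_\pm=\Pi_K(\pm Z)$. For $X\in K$ we have $\langle Z,X\rangle\le\langle Z_+,X\rangle$. Moreover,

$$|Z_+-Z'_+|^2+|Z_--Z'_-|^2\le|Z-Z'|^2 .$$

Hence, by symmetry, every centered Gaussian pair satisfies

$$\mathbb E|Z_\pm|^2=\tfrac12\mathbb E|Z|^2,\qquad\mathbb E|Z_+-Z'_+|^2\le\tfrac12\mathbb E|Z-Z'|^2 .\tag{2.2}$$

Let $\varphi$ be a bounded symmetric function of two variables. We denote by $\varphi[Z]$ the operator on $\mathcal E$ that multiplies the $(i,j)$ entry of each block, in an eigenbasis of $Z$, by $\varphi(\sqrt p\,z_i,\sqrt p\,z_j)$. Here the $z_i$ are the eigenvalues of $Z$. Off the coordinate axes, define

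$$\varphi_P(x,y)=1-\mathbf 1_{\{x<0,\ y<0\}},\qquad\varphi_\Omega(x,y)=\frac{x_++y_+}{|x|+|y|}.$$

For nonsingular $Z$, the operator $\Omega(Z):=\varphi_\Omega[Z]$ is the derivative of $\Pi_K$ at $Z$, and $\varphi_P[Z]$ is the orthogonal projector onto its range $T(Z)$. Both operators lie between $0$ and $I$ and fix $Z_+$. Also, $T(Z)$ is orthogonal to $Z_-$.

By Wigner's theorem in Regime I and the law of large numbers in Regime II, there is a probability measure $\pi$ on $\mathbb R^2$ such that

$$N^{-1}\operatorname{tr}\varphi[\gamma G]\to\int\varphi\,d\pi\tag{2.3}$$

whenever $\varphi$ is continuous off the axes. This measure is invariant under $(x,y)\mapsto(-x,-y)$ and gives no mass to the axes. For Lipschitz $\varphi$, the Hoffman–Wielandt inequality shows that $Z\mapsto N^{-1}\operatorname{tr}\varphi[Z]$ is Lipschitz, uniformly in $p$.

Since $\varphi_\Omega(x,y)+\varphi_\Omega(-x,-y)=1$, we have $\int\varphi_\Omega\,d\pi=\frac12$. Put $d=\int\varphi_P\,d\pi$ and $\tau_*=2\sqrt d$. A block with $s$ negative eigenvalues contributes $s(s+1)/2$ to the codimension of $T(Z)$. Therefore

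$$\tau_*=\sqrt3\ \text{ in Regime I},\qquad\tau_*=\Big(2+\frac{4\,\mathbb E[s(k-s)]}{k(k+1)}\Big)^{1/2}\ \text{ in Regime II},\tag{2.4}$$

where $s$ is the number of negative eigenvalues of a GOE matrix of order $k$. Thus $\tau_*=\sqrt2$ for $k=1$, and $\tau_*>\sqrt2$ for $k\ge2$.

**Lemma 2.1.** *Let $\varphi\in\{\varphi_P,\varphi_\Omega\}$, and let $\Gamma$ be a standard vector independent of $G$. For every $\varepsilon'>0$ there is $\varepsilon>0$ such that, whp,*

$$\langle\Gamma,\varphi[Z]\Gamma\rangle\le\int\varphi\,d\pi+\varepsilon'\quad\text{for all nonsingular }Z\text{ with }|Z-\gamma G|\le\varepsilon .$$

*Proof.* Let $\zeta:\mathbb R\to[0,1]$ be continuous with compact support in $\mathbb R\setminus\{0\}$. The continuous function $1-\zeta(x)\zeta(y)(1-\varphi(x,y))$ majorizes $\varphi$, and for suitable $\zeta$ its integral is as close to that of $\varphi$ as we wish. By the Stone–Weierstrass theorem, there is therefore a symmetric finite sum $\psi(x,y)=\sum_l f_l(x)g_l(y)$, with bounded Lipschitz factors, such that $\psi\ge\varphi$ and $\int\psi\,d\pi\le\int\varphi\,d\pi+\varepsilon'/3$. Then

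$$\langle\Gamma,\varphi[Z]\Gamma\rangle\le\langle\Gamma,\psi[Z]\Gamma\rangle=\sum_l\operatorname{tr}\big(f_l(\sqrt pZ)\,\Gamma\,g_l(\sqrt pZ)\,\Gamma\big).$$

Scalar Lipschitz functions act on symmetric matrices as Lipschitz maps in the Frobenius norm. By Hölder's inequality, replacing $Z$ by $\gamma G$ changes the last sum by at most $C\sqrt p\,\varepsilon\,(\operatorname{tr}\Gamma^4)^{1/2}$. This is $O(\varepsilon)$ whp, because $p\operatorname{tr}\Gamma^4$ tends to a constant.

Given $G$, the variable $\langle\Gamma,\psi[\gamma G]\Gamma\rangle$ has mean $N^{-1}\operatorname{tr}\psi[\gamma G]$ and variance $O(1/N)$. Now apply (2.3). □

### 2.2. Optimality conditions

A pair $(X,Y)$ is *complementary* if $X,Y\in K$ and $\langle X,Y\rangle=0$. It is a KKT pair of (1.2) if, in addition, $Y=\nabla q(X)=HX-B$. The multiplier of [1] is $\mu=-Y$. Nondegeneracy is automatic, since the constraint map is the identity.

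Suppose that $X+Y\succ0$. For any $c>0$, the critical cone is the subspace $T=T(cX-Y)$. On this subspace the sigma term is

$$\sigma(\Delta):=2\langle Y,\Delta X^\dagger\Delta\rangle=c\big(\langle\Delta,\Omega(cX-Y)^\dagger\Delta\rangle-|\Delta|^2\big).\tag{2.5}$$

Indeed, in a common eigenbasis both sides equal $2\sum(y_j/x_i)\Delta_{ij}^2$, summed over the positive eigenvalues $x_i$ of $X$ and $y_j$ of $Y$.

The SSOSC states that $\langle\Delta,H\Delta\rangle+\sigma(\Delta)>0$ on $T\setminus\{0\}$. The condition *without the sigma term* states that $\langle\Delta,H\Delta\rangle>0$ there.

### 2.3. Gaussian estimates

Put $G_\theta=\cos\theta\,G+\sin\theta\,G'$. The next lemma is a two-vector form of a standard comparison. The device used to equalize the variances goes back to Gordon [16].

**Lemma 2.2.** *Consider a nonempty deterministic set of quadruples $(X,\Delta,V,c)\in\mathcal E^3\times\mathbb R$ with $X\ne0$ and $|X|,|\Delta|,|V|,c\le C$. Let $\theta\in[0,\pi]$ be the angle between $X$ and $\Delta$, taken to be $0$ if $\Delta=0$. Then*

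$$\sup\big\{\tfrac12\langle X,WX\rangle+\tfrac12\langle\Delta,W\Delta\rangle+\langle B,V\rangle+c\big\}\le\sup\big\{|X|\langle G,X\rangle+|\Delta|\langle G_\theta,\Delta\rangle+\langle B,V\rangle+c\big\}+o_P(1).$$

*Proof.* Regard $A=[X,\Delta]$ as an $N\times2$ matrix, and let

$$R=\begin{pmatrix}|X|&|\Delta|\cos\theta\\0&|\Delta|\sin\theta\end{pmatrix},$$

so that $R^TR=A^TA$. Let $w$ be an independent $2\times2$ Gaussian matrix with the same covariance formula as $W$. Define

$$\mathcal X=\tfrac12\operatorname{tr}A^TWA+\tfrac12\operatorname{tr}R^TwR,\qquad\mathcal Y=\langle[G,G'],AR^T\rangle=|X|\langle G,X\rangle+|\Delta|\langle G_\theta,\Delta\rangle .$$

For two indices,

$$\mathbb E\mathcal X_1\mathcal X_2-\mathbb E\mathcal Y_1\mathcal Y_2=\frac1{2N}\,|A_1^TA_2-R_1^TR_2|^2\ge0,$$

with equality when the indices coincide. Thus $\mathcal Y$ has the larger increment variances.

Given $B$, apply the Sudakov–Fernique inequality [17] with the common means $\langle B,V\rangle+c$, and remove $w$ by Jensen's inequality. This orders the expectations of the two suprema. By Gaussian concentration, each supremum has variance $O(1/N)$. □

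**Lemma 2.3.** *Let $Z$ be a random nonsingular matrix, possibly depending on $W$, with $\dim T(Z)/N\to d$. The empirical spectral distribution of the compression of $W$ to $T(Z)$ tends to the semicircle law on $[-\tau_*,\tau_*]$.*

*Proof.* Let $f$ be bounded and $1$-Lipschitz. For a fixed subspace $T$, the compression $W_T$ is a normalized GOE multiplied by $(\dim T/N)^{1/2}$. Wigner's theorem thus gives the limit of the mean of $\Lambda_T=N^{-1}\operatorname{tr}f(W_T)$. By Hoffman–Wielandt and Gaussian concentration,

$$\mathbb P(|\Lambda_T-\mathbb E\Lambda_T|>\varepsilon)\le2e^{-\varepsilon^2N^2/4}.$$

Every $T(Z)$ has the form $OT_0O^T$, where $O\in O(k)^b$ and $T_0$ is one of $(k+1)^b$ coordinate subspaces. The group $O(k)^b$ has an $\varepsilon$-net in operator norm with at most $(3/\varepsilon)^{2N}$ elements. Moving $O$ by $\varepsilon$ changes $\Lambda_T$ by at most $4\varepsilon\|W\|$. A union bound now shows that $\Lambda_T-\mathbb E\Lambda_T\to0$ uniformly over all these subspaces. □

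We also use the symmetric state evolution theorem of Berthier, Montanari, and Nguyen [15], rescaled by $N^{-1/2}$.

**Proposition 2.4.** *Let $F:\mathcal E\to\mathcal E$ and $X^0\in\mathcal E$ be deterministic. Assume that $|F(0)|$ and the Lipschitz constant of $F$ are bounded in $p$, and that $|X^0|$ converges. Assume also that $\mathbb E\langle X^0,F(U)\rangle$ and $\mathbb E\langle F(U),F(U')\rangle$ converge for every centered Gaussian pair $(U,U')$ with covariance $S\otimes I/N$, where $S$ is a fixed $2\times2$ matrix.*

*Let $\hat U^1,\hat U^2,\dots$ be centered Gaussian with covariance $(k_{st})\otimes I/N$, where*

$$k_{s+1,t+1}=\lim_p\mathbb E\langle\hat X^s,\hat X^t\rangle,\qquad\hat X^0=X^0,\qquad\hat X^t=F(\hat U^t),$$

*and suppose that all $k_{tt}>0$. With $\chi_t=N^{-1}\mathbb E\operatorname{div}F(\hat U^t)$, define*

$$U^1=WX^0,\qquad X^t=F(U^t),\qquad U^{t+1}=WX^t-\chi_tX^{t-1}.$$

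*Then, for fixed $t$, we have $\Psi(U^1,\dots,U^t)-\mathbb E\Psi(\hat U^1,\dots,\hat U^t)\to0$ for all deterministic $\Psi$ satisfying $|\Psi(u)-\Psi(u')|\le C(1+|u|+|u'|)|u-u'|$.*

## 3. Analysis of the Gaussian problem

### 3.1. The global solution

We begin by constructing an approximate KKT pair.

**Lemma 3.1.** *Let $\tau>\sqrt2$. There is a random $Z^\circ\in\mathcal E$ such that, with $X^\circ=Z^\circ_+/\kappa$,*

$$|Z^\circ_\pm|\to\kappa\rho,\qquad\langle B,X^\circ\rangle\to\chi,\qquad|\nabla q(X^\circ)-Z^\circ_-|\to0,\tag{3.1}$$

*and (2.3) holds with $Z^\circ$ in place of $\gamma G$. Consequently,*

$$q(X^\circ)\to-\chi/2,\qquad\langle X^\circ,WX^\circ\rangle/|X^\circ|^2\to2\chi .\tag{3.2}$$

*Proof.* Condition on $B$, and use Proposition 2.4 with $F(U)=(U+B)_+/\kappa$ and $X^0=\rho I/\sqrt p$.

By the Gaussian Poincaré inequality, the conditional expectations in that proposition differ from the unconditional ones by $o_P(1)$. They are also locally bounded and equicontinuous in $S$. Hence every subsequence has a further subsequence along which the hypotheses hold almost surely. This suffices, since the conclusions below do not depend on the subsequence.

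By (2.1), (2.2), and induction, $k_{tt}=\rho^2$. Thus $\hat U^t+B$ has the law of $\gamma G$, and (2.3) gives $\chi_t\to1/(2\kappa)=\chi$. We may replace $\chi_t$ by $\chi$, which changes each fixed iterate by $o_P(1)$.

Put $e_t=\mathbb E|\hat U^{t+1}-\hat U^t|^2$. Then $e_1\le4\rho^2$, and (2.2) gives

$$e_t\le\frac{e_{t-1}}{2\kappa^2}=a^2e_{t-1}\qquad(t\ge2).$$

For $Z^t=U^t+B$, state evolution yields

$$|Z^{t+1}-Z^t|\le2\rho a^{t-1}+o_P(1),\qquad|Z^t_\pm|\to\kappa\rho,$$

as well as (2.3) for $Z^t$ and Lipschitz $\varphi$. It also yields $\langle B,X^t\rangle\to1/(2\kappa)=\chi$, because $\mathbb E[B\mid\hat U^t+B]=(\hat U^t+B)/\gamma^2$. Finally, the recursion and $\tau=\kappa+\chi$ give

$$\nabla q(X^t)-Z^t_-=Z^t-Z^{t+1}+\chi(X^t-X^{t-1}).$$

Take $Z^\circ=Z^t$, with $t=t(p)$ tending to infinity sufficiently slowly. This proves (3.1). The limit (2.3) extends from Lipschitz functions by the portmanteau theorem.

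By (3.1), $\langle\nabla q(X^\circ),X^\circ\rangle\to0$. Hence $q(X^\circ)\to-\chi/2$, and the quotient in (3.2) tends to $\tau-\chi/\rho^2=2\chi$. □

**Theorem 3.2.** *In both regimes, the following statements hold.*

*(i) If $\tau<\sqrt2$, then whp $q$ is unbounded below on $K$.*

*(ii) If $\tau>\sqrt2$, then whp $q$ has a unique global minimizer $\bar X$ on $K$. With $\bar Y=\nabla q(\bar X)$, the matrix $\bar Z=\kappa\bar X-\bar Y$ is nonsingular, and $|\bar Z-Z^\circ|\to0$. In particular,*

$$q(\bar X)\to-\frac{\tau-\sqrt{\tau^2-2}}4,\qquad\frac{\operatorname{rank}\bar X}p\to\frac12,\qquad\frac{\dim T(\bar Z)}N\to d .$$

*Proof.* (i) Apply Lemma 3.1 with a parameter $\tau'>\sqrt2$ so close to $\sqrt2$ that the corresponding value of $2\chi$ exceeds $\tau$. By (3.2), whp $\langle X^\circ,HX^\circ\rangle<0$.

(ii) Let $\alpha,\alpha'\ge0$ satisfy $\alpha^2+\alpha'^2=1$. Lemma 2.2 with $\Delta=0$ gives

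$$\sup_{u\in K,\ |u|=1}\Big\{\frac\alpha2\langle u,Wu\rangle+\alpha'\langle B,u\rangle\Big\}\le|(\alpha G+\alpha'B)_+|+o_P(1)=\frac1{\sqrt2}+o_P(1).$$

A finite net makes this uniform in $(\alpha,\alpha')$. Therefore, uniformly over $X\in K$, with $r=|X|$,

$$-q(X)\le\Big(\frac1{\sqrt2}+o_P(1)\Big)r\sqrt{1+r^2}-\frac\tau2r^2 .\tag{3.3}$$

Without the error term, the right side has its unique maximum $\chi/2$ at $r=\rho$ and decreases quadratically at infinity. Thus $q$ is coercive on $K$ whp. Comparison with (3.2) gives $q(\bar X)\to-\chi/2$ and $|\bar X|\to\rho$.

For fixed $W$ with $H$ strictly copositive, the optimal value is a finite concave function of $B$. It is differentiable almost everywhere, and at such points the minimizer is unique. Also, $B=H\bar Z_+/\kappa-\bar Z_-$. The singular matrices form a null set, and so does their image under this Lipschitz map. Hence $\bar Z$ is almost surely nonsingular.

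We next show that nearly optimal points are close to each other. Fix $\varepsilon>0$, and consider pairs $X_1,X_2\in K$ with $|X_i|=\rho$ and $|X_1-X_2|\ge\varepsilon$. Let $\theta$ be their angle, and put $Z_\theta=\rho G_\theta+B$. By Lemma 2.2,

$$\sup\{-q(X_1)-q(X_2)\}\le\sup\{\langle Z_0,X_1\rangle+\langle Z_\theta,X_2\rangle\}-\tau\rho^2+o_P(1).\tag{3.4}$$

By (2.2), concentration, and a net in $\theta$, we have uniformly

$$|(Z_\theta)_+|=\kappa\rho+o_P(1),\qquad\kappa^{-1}|(Z_\theta)_+-(Z_0)_+|\le a|X_1-X_2|+o_P(1).$$

Set $\delta_1=|X_1-(Z_0)_+/\kappa|$ and $\delta_2=|X_2-(Z_\theta)_+/\kappa|$. The triangle inequality gives $\delta_1+\delta_2\ge(1-a)\varepsilon-o_P(1)$. Moreover,

$$\langle Z_0,X_1\rangle+\langle Z_\theta,X_2\rangle\le2\kappa\rho^2-\tfrac\kappa2(\delta_1^2+\delta_2^2)+o_P(1).$$

So the right side of (3.4) is at most $\chi-\kappa(1-a)^2\varepsilon^2/4+o_P(1)$.

After rescaling to norm $\rho$, both $\bar X$ and $X^\circ$ have value $-\chi/2+o_P(1)$. Hence $|\bar X-X^\circ|\to0$, and (3.1) gives $|\bar Z-Z^\circ|\to0$. It follows that (2.3) holds for $\bar Z$. Applying it to $\frac12(\mathbf 1_{\{x>0\}}+\mathbf 1_{\{y>0\}})$ and to $\varphi_P$ gives the last two limits. □

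### 3.2. The second-order conditions

One estimate controls both conditions. To prove it, we move the solution a short distance out of the cone, in the direction $-\bar Y$. This makes the multiplier appear in the comparison of Lemma 2.2.

**Proposition 3.3.** *Let $\tau>\sqrt2$, $\varphi\in\{\varphi_P,\varphi_\Omega\}$, and $d'=\int\varphi\,d\pi$. For every $\varepsilon'>0$ there is $r>0$, independent of $p$, such that whp*

$$\langle\Delta,W\Delta\rangle\le\sqrt{d'}\,\big(1+\langle\Delta,\varphi[Z]^\dagger\Delta\rangle\big)+\varepsilon'\tag{3.5}$$

*for all nonsingular $Z$ with $|Z-\bar Z|\le r$ and all unit vectors $\Delta\in T(Z)$.*

*Proof.* Let $0<\xi\le1/\kappa$ be small, and put $\eta=\xi^{3/2}$. The constants $C$ below do not depend on $\xi$. Call $(Z,\Delta)$ *admissible* if $Z$ is nonsingular, both $|Z_+|$ and $|Z_-|$ are within $\xi^2$ of $\kappa\rho$, and $\Delta$ is a unit vector in $T(Z)$. The set of admissible pairs is deterministic.

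Write $D=\varphi[Z]$ and $X'=Z_+/\kappa-\xi Z_-$. Then $|X'|=\rho+O(\xi^2)$. Let $\theta$ be the angle between $X'$ and $\Delta$, and define

$$Q=\langle\Delta,W\Delta\rangle-\sqrt{d'}\langle\Delta,D^\dagger\Delta\rangle,\qquad Q^*=2\langle G_\theta,\Delta\rangle-\sqrt{d'}\langle\Delta,D^\dagger\Delta\rangle .$$

*Step 1: comparison.* Put $Z_0=\rho G+B$. Lemma 2.2, applied to $(X',\sqrt\eta\,\Delta)$ over admissible pairs, gives

$$\sup\Big\{-q(X')+\frac\eta2Q\Big\}\le\sup\Big\{\langle Z_0,X'\rangle-\frac{\tau\rho^2}2+\frac\eta2Q^*\Big\}+C\xi^2+o_P(1).$$

Since $|(Z_0)_\pm|\to\kappa\rho$, we have

$$\pm\langle Z_0,Z_\pm\rangle\le\langle(Z_0)_\pm,Z_\pm\rangle\le\kappa^2\rho^2-\tfrac12|Z_\pm-(Z_0)_\pm|^2+C\xi^2+o_P(1).$$

With $v=\chi/2+\xi\kappa^2\rho^2$, it follows from (2.1) that

$$\sup\Big\{-q(X')+\frac\eta2Q\Big\}\le v+\sup\Big\{\frac\eta2Q^*-\frac\xi4|Z-Z_0|^2\Big\}+C\xi^2+o_P(1).\tag{3.6}$$

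*Step 2: a bound on $Q^*$ near $Z_0$.* Suppose that $|Z-Z_0|\le\varepsilon$. Let $u=Z_+/|Z_+|$ and $m=\cos\theta$. Since $\Delta\perp Z_-$, we have $\langle u,\Delta\rangle=m+O(\xi^2)$.

The standard vector $G''=(G-\rho B)/\gamma$ is independent of $Z_0$, and

$$G_\theta=\frac{m\rho}{\gamma^2}Z_0+\Gamma_\theta,\qquad\Gamma_\theta=\frac m\gamma G''+\sin\theta\,G' .$$

For fixed $\theta$, the vector $\Gamma_\theta$ is $\sqrt{1-a^2m^2}$ times a standard vector independent of $Z_0$. Apply Lemma 2.1 on a finite net in $\theta$, and use $0\preceq D\preceq I$. For small $\varepsilon$ we obtain, whp and uniformly in $Z$ and $\theta$,

$$\langle\Gamma_\theta,D\Gamma_\theta\rangle\le(1-a^2m^2)d'+\varepsilon'/4 .\tag{3.7}$$

Next, $u$ is within $O(\varepsilon)$ of the unit vector along $(Z_0)_+$, which is independent of $G'$ and $G''$. Also $\langle Z,\Delta\rangle=|Z_+|\langle u,\Delta\rangle$. Hence

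$$\langle\Gamma_\theta,u\rangle=O(\varepsilon)+o_P(1),\qquad\frac{2m\rho}{\gamma^2}\langle Z_0,\Delta\rangle=\sqrt2\,am^2+O(\varepsilon+\xi^2).\tag{3.8}$$

Write $\Delta=\langle u,\Delta\rangle u+\Delta_\perp$. Since $Du=u$ and $\Delta_\perp$ lies in the range of $D$,

$$\langle\Delta,D^\dagger\Delta\rangle=\langle u,\Delta\rangle^2+\langle\Delta_\perp,D^\dagger\Delta_\perp\rangle,$$

$$2\langle\Gamma_\theta,\Delta_\perp\rangle\le\sqrt{d'}\langle\Delta_\perp,D^\dagger\Delta_\perp\rangle+\frac{\langle\Gamma_\theta,D\Gamma_\theta\rangle}{\sqrt{d'}} .$$

Combining these relations with (3.7), (3.8), and $d'\ge\frac12$ gives

$$Q^*\le\sqrt{d'}+m^2\big(\sqrt2\,a-(1+a^2)\sqrt{d'}\big)+\frac{\sqrt2}4\varepsilon'+C(\varepsilon+\xi^2)+o_P(1).$$

The coefficient of $m^2$ is nonpositive, because $1+a^2\ge2a$. We can thus fix $\varepsilon$ so that, for every small $\xi$, whp $Q^*\le\sqrt{d'}+\varepsilon'/2$ for all admissible pairs with $|Z-Z_0|\le\varepsilon$.

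*Step 3: conclusion.* Whp $Q^*\le3$ for all admissible pairs. If $\sqrt\xi\le\varepsilon^2/6$, the expression in braces on the right of (3.6) is therefore nonpositive when $|Z-Z_0|>\varepsilon$. By Step 2, its supremum is at most $\frac\eta2(\sqrt{d'}+\varepsilon'/2)$.

Now let $r=\xi^2/2$. By Theorem 3.2, whp all pairs in the statement are admissible. At $Z=\bar Z$ we have $X'=\bar X-\xi\bar Y$, and

$$-q(X')=-q(\bar X)+\xi|\bar Y|^2-\tfrac12\xi^2\langle\bar Y,H\bar Y\rangle\ge v-C\xi^2-o_P(1).$$

By Lipschitz continuity, this bound holds for all $|Z-\bar Z|\le r$ with a larger $C$. Substituting it into (3.6) and dividing by $\eta/2$, we obtain

$$Q\le\sqrt{d'}+\varepsilon'/2+C\sqrt\xi+o_P(1).$$

Taking $\xi$ small proves (3.5). □

We can now identify the thresholds.

**Theorem 3.4.** *Let $\tau>\sqrt2$, let $\bar T=T(\bar Z)$ be the critical subspace at the global solution, and let $\tau_*$ be given by (2.4).*

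*(i) The empirical spectral distribution of the compression of $H$ to $\bar T$ tends to the semicircle law on $[\tau-\tau_*,\tau+\tau_*]$, and*

$$\min_{\Delta\in\bar T,\ |\Delta|=1}\langle\Delta,H\Delta\rangle\to\tau-\tau_* .$$

*Thus, whp, the condition without the sigma term fails if $\tau<\tau_*$ and holds if $\tau>\tau_*$.*

*(ii) The SSOSC holds whp, and*

$$\min_{\Delta\in\bar T,\ |\Delta|=1}\big\{\langle\Delta,H\Delta\rangle+\sigma(\Delta)\big\}\ge\tau-\sqrt2-o_P(1).$$

*Proof.* (i) Theorem 3.2 and Lemma 2.3 give the limiting distribution. In particular, the minimum is at most $\tau-\tau_*+o_P(1)$. For the reverse inequality, take $\varphi=\varphi_P$ in Proposition 3.3. The right side of (3.5) is then $2\sqrt d+\varepsilon'=\tau_*+\varepsilon'$.

(ii) Take $\varphi=\varphi_\Omega$, so that $d'=\frac12$. By (2.5) with $c=\kappa$, inequality (3.5) becomes

$$\langle\Delta,W\Delta\rangle\le\sqrt2+a\,\sigma(\Delta)+\varepsilon' .\tag{3.9}$$

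Since $a<1$ and $\sigma\ge0$, the assertion follows. □

For $\sqrt2<\tau<\tau_*$, part (i) shows that the Hessian is negative on a subspace of $\bar T$ whose dimension is proportional to $N$. Every positive definite matrix, such as those used in the line search method of [1], then differs from $H$ on $\bar T$ by at least $\tau_*-\tau-o_P(1)$ in operator norm.

### 3.3. Local convergence rate

Consider the problem $\min\{f(X):X\in K\}$. Since the constraint is linear, the local method of [1], with its minimum norm rule, takes the following form.

**Algorithm 3.5.** Given $X^j$, choose a stationary point $\Delta^j$ of minimum norm of

$$\min_\Delta\ \langle\nabla f(X^j),\Delta\rangle+\tfrac12\langle\Delta,\nabla^2f(X^j)\Delta\rangle\quad\text{s.t. }X^j+\Delta\in K,\tag{3.10}$$

and set $X^{j+1}=X^j+\Delta^j$.

The smallest eigenvalue of $\bar X+\bar Y$ tends to zero as $p\to\infty$. Nevertheless, the region of quadratic convergence does not shrink. The proof combines local monotonicity, in the spirit of [19], with the usual Newton estimate [20].

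**Theorem 3.6.** *Let $\tau>\sqrt2$ and $L>0$. There is $\delta>0$, independent of $p$, for which the following holds whp. Let $f$ be any function with $L$-Lipschitz Hessian such that $\nabla f(\bar X)=\bar Y$ and $\nabla^2f(\bar X)=H$. If $|X^1-\bar X|\le\delta$, then Algorithm 3.5 is well defined, converges to $\bar X$, and satisfies*

$$|X^{j+1}-\bar X|\le\frac{2L}{\tau-\sqrt2}\,|X^j-\bar X|^2 .$$

*Proof.* Put $\beta=(\tau-\sqrt2)/2$ and $c=\tau+3$. We work on the event that $\|W\|\le3$ and that Proposition 3.3 holds for $\varphi_\Omega$ with $\varepsilon'=\beta$.

We claim that there is $r_0>0$, independent of $p$, such that every complementary pair $(X,Y)=(\bar X+\Delta_X,\bar Y+\Delta_Y)$ with $|\Delta_X|+|\Delta_Y|\le r_0$ satisfies

$$\beta|\Delta_X|^2\le\langle\Delta_X,H\Delta_X-\Delta_Y\rangle .\tag{3.11}$$

Let $V=c\Delta_X-\Delta_Y$ and $V_t=c\bar X-\bar Y+tV$ for $t\in[0,1]$. The matrix $V_t$ is nonsingular for all but finitely many $t$. Its associated complementary pair $((V_t)_+/c,(V_t)_-)$ lies within $Cr_0$ of $(\bar X,\bar Y)$, so (3.9) applies to this pair if $r_0$ is small.

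Set $M=(c+\beta)I-H\succ0$. By (2.5) and (3.9),

$$\langle\Delta,M\Delta\rangle\le c\,\langle\Delta,\Omega(V_t)^\dagger\Delta\rangle\qquad(\Delta\in T(V_t)).$$

Equivalently, $\Omega(V_t)\preceq cM^{-1}$. The average $\bar\Omega=\int_0^1\Omega(V_t)\,dt$ satisfies the same bound, and hence $\bar\Omega M\bar\Omega\preceq c\,\bar\Omega$. Since $\bar\Omega V=c\Delta_X$, we get $\langle\Delta_X,M\Delta_X\rangle\le\langle V,\Delta_X\rangle$. This is (3.11).

Now let $e=|X^j-\bar X|\le\delta$, where $\delta$ is small and $L\delta\le\beta/2$. We may assume $e>0$. As a function of $X=X^j+\Delta$, the objective of (3.10) has gradient $\nabla q(X)+E(X)$, where

$$|E(X)|\le\tfrac12Le^2+Le\,|X-\bar X| .\tag{3.12}$$

Minimize this objective over $K\cap\{|X-\bar X|\le e\}$. Slater's condition holds, so a minimizer belongs to a complementary pair with

$$\Delta_Y=H\Delta_X+E(X)+\nu\Delta_X,\qquad\nu\ge0 .$$

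Suppose that $|\Delta_X|=e$. Complementarity gives $\langle\Delta_X,\Delta_Y\rangle\le0$, whence $\nu\le C$ and $|\Delta_Y|\le Ce$. Then (3.11) and (3.12) imply $\beta e\le\frac32Le^2$, a contradiction. So the ball constraint is inactive, and (3.10) has a stationary point of norm at most $2e$.

Consequently, $X=X^{j+1}$ exists and satisfies $|\Delta_X|\le3e$. Its multiplier satisfies $\Delta_Y=H\Delta_X+E(X)=O(e)$. Applying (3.11) and (3.12) once more gives

$$(\beta-Le)\,|\Delta_X|\le\tfrac12Le^2 .$$

Thus $|\Delta_X|\le Le^2/\beta\le e/2$, and induction completes the proof. □

**Remark 3.7.** These results concern the global solution of the Gaussian model, which has no equality constraints. They make no assertion about other local solutions or about $\tau$ exactly at a threshold. The modulus in Theorem 3.4(ii) is only a lower bound.
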